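# Exact Sequential Addressing Subsampling: The Trade-off among Addressing, Reading and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential addressing subsampling (SAS) jumps to a random byte of a shuffled file and reads consecutive lines from the next line break. When line lengths vary, the starting line is not uniformly distributed, although the theory of SAS assumes that it is. We determine the cost of making it exactly uniform. Suppose that the file has $N$ lines and that an index of $r$ bits is kept in memory. With one addressing per subsample, the optimal number of extra lines read is of order $\sqrt{N/r}$. With $1+\varepsilon$ addressings on average, this order persists while $N\varepsilon^2/r$ is bounded. Beyond that point the optimum is $\{1+o(1)\}\log(N\varepsilon^2/r)/\theta$, where $\theta$ is an explicit exponent of the length distribution. The cost becomes bounded exactly when the number of addressings reaches the ratio of the mean length to the minimal length. The lower bounds hold for all adaptive samplers and all indexes.

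## 1. INTRODUCTION

When a dataset does not fit into memory, subsamples have to be fetched from the hard drive, and moving the file pointer can take far longer than the statistical computation. Pan et al. (2021) proposed sequential addressing subsampling (SAS) to reduce this cost. The file is shuffled once. Each subsample is then obtained by one random addressing, followed by a sequential read of $n$ lines. See Li et al. (2024) for a review of this and related methods.

A file, however, is addressed in bytes. As Remark 1 of Pan et al. (2021) explains, a random offset usually falls inside a line, so the pointer is moved to the header of the next one. A line is therefore chosen as the start with probability proportional to the length of its predecessor. The proofs in that paper take the start to be uniform given the data. Shuffling does not close this gap, because the same shuffled file serves every subsample.

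This raises a question. *Can a byte-addressed start be made exactly uniform while keeping about one addressing per subsample, and how much extra reading does this take?* The usual repairs give up one of the advantages of SAS. A table of all offsets takes memory proportional to the number of lines $N$, or a second addressing if it is kept on the drive. Rejection sampling, which goes back to Lahiri (1951) and is applied to byte offsets by Gagie (2026), multiplies the number of addressings by the ratio of the mean length to the minimal length.

Two lines of earlier work are close to this question. The first is the extra head problem, in which one walks from a fixed origin to a typical point of a stationary sequence. Liggett (2002) and Holroyd and Peres (2005) solved it by an explicit stopping rule. Liggett also showed that, for coin tosses, the distance traveled has an infinite moment of order $1/2$. Mörters and Redl (2017) proved that the rule is optimal among forward rules for concave costs. These results allow neither a restart nor an index.

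The second is the selection of a uniformly random peer on a ring. King and Saia (2004) and King et al. (2007) achieve this with a constant expected number of trials, each of $O(\log N)$ steps. Our sampler is built on the balancing idea common to these papers. To our knowledge, no lower bound was known once restarts are allowed. Lower bounds for sampling with a small index, such as those of Bringmann and Larsen (2013), count memory probes and do not separate addressing from sequential reading.

We make three contributions. First, we find the optimal reading cost for one addressing, both without an index and as a function of the index size. Second, we find the optimal cost, including its leading constant, when restarts are allowed, and we locate the transition between the two regimes. In particular, the logarithm in the King–Saia approach is unavoidable for byte-addressed files below the rejection-sampling budget, and any fixed fraction of an additional addressing suffices to attain it. Third, we obtain an exact version of SAS whose relative overhead vanishes whenever $n/\log N\to\infty$.

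Section 2 describes the model and the sampler. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are collected in the appendix.

## 2. EXACT SEQUENTIAL ADDRESSING

### 2.1. Samplers and Their Costs

Let the lines have lengths $\ell_1,\dots,\ell_N$ in bytes, including the final line break. Write $S_i=\ell_1+\dots+\ell_i$ and $F=S_N$. Position $y$ lies just after byte $y$. As in the SAS algorithm, the pointer wraps around, so positions $0$ and $F$ are identified. The positions $S_1,\dots,S_N$ are the *headers*. Let $I(y)$ indicate that byte $y$ is a line break, and let $H(y)=I(1)+\dots+I(y)$. For a set $Z$ of positions, $H(Z)$ denotes the number of headers in $Z$.

A *sampler* is given $N$, $F$ and an *index* $\alpha$, which is a binary string computed from the file in any way. It accesses the file by two operations. It may *address* any position, or it may *read* one byte and thereby move one position forward or backward. Computation and random numbers are free, and every decision may depend on everything read so far. A run begins with an addressing and ends by reporting a header that the pointer has visited. Let $A$ be the number of addressings and $R$ the number of bytes read.

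The sampler is *exact* if the reported header is uniformly distributed for every possible file. Reading $n$ lines from that header then gives a subsample in which each line appears with probability exactly $n/N$.

### 2.2. The Credit Rule

Choose weights $w(y)\ge0$ for $0\le y<F$, with total $W$. Also choose caps $h(y)\in[0,\infty]$ for $0<y<F$, and set $h(F)=0$.

**Algorithm 1** (credit rule).

1. Address position $y$ with probability $w(y)/W$. Draw a credit $Q$ uniformly from $(0,w(y))$.
2. Read one byte forward and set $y\leftarrow y+1$. If the byte is a line break and $Q\le1$, report $y$ and stop. If it is a line break and $Q>1$, set $Q\leftarrow Q-1$.
3. If $Q>h(y)$, abandon this trial and return to Step 1. Otherwise set $Q\leftarrow Q+w(y)$ and return to Step 2.

The behavior of the rule is described by the recursion
$$V(0)=w(0),\qquad V(y)=\min\big[h(y),\{V(y-1)-I(y)\}_+\big]+w(y).\tag{2.1}$$

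**Lemma 1.** *If $V(y-1)\ge1$ at every header $y$, then Algorithm 1 is exact. Moreover, $E(A\mid\mathrm{file})=W/N$ and $E(R\mid\mathrm{file})=N^{-1}\sum_{y=0}^{F-1}V(y)$.*

The proof is given in Appendix A.

**Remark 1.** With constant weights and no cap, this is the stopping rule in Proposition 6 of Holroyd and Peres (2005). King and Saia (2004) use a balance of the same kind and restart after a fixed number of steps. Here a restart is triggered by the size of the credit, and the index adds weight only where it is needed. Both indexes constructed below can be computed in one scan, for instance while the shuffled file is being written.

## 3. THEORETICAL RESULTS

### 3.1. Notations and Conditions

Like Pan et al. (2021), we treat the shuffled lines as independent and identically distributed. We use the following conditions.

- **(C1)** The lines are drawn independently from a fixed, known distribution on finitely many strings. Each string ends with its only line break. The length $\ell$ is not constant, and its possible values have greatest common divisor 1.
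- **(C2)** The index budget satisfies $\log N\le r=o(N)$.

Let $\mu$, $\kappa$, $\ell_{\min}$ and $\ell_{\max}$ be the mean, coefficient of variation, minimum and maximum of $\ell$. Put $s^*=\mu/\ell_{\min}$. For $1<s<s^*$, let $\theta(s)$ be the unique positive root of
$$E\exp\{\theta(1-s\ell/\mu)\}=1.\tag{3.1}$$
The optimal reading cost, in lines of average length, is
$$T(s,r)=\inf\big\{E(R)/\mu:\ \text{the sampler is exact},\ E(A)\le s,\ E|\alpha|\le r\big\}.$$
Expectations are over both the file and the random numbers, and limits are taken as $N\to\infty$.

### 3.2. One Addressing without an Index

The original SAS rule selects header $S_i$ with probability $\ell_i/F$. Its total variation distance from uniformity tends to $E|\ell-\mu|/(2\mu)>0$. The next lemma records the effect on the sample mean.

**Lemma 2.** *Assume (C1), and suppose that the values stored in the lines have variance $\sigma^2$ and are independent of the lengths. Under the original rule, the average of $B$ subsample means has variance*
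$$\frac{\sigma^2}{nB}+\Big(1-\frac1B\Big)\frac{\sigma^2}{N}\Big\{1+\frac{N-n}{n(N-1)}E(\hat\kappa^2)\Big\},\qquad \hat\kappa^2=\frac{N}{F^2}\sum_{i=1}^N\ell_i^2-1.$$
*With an exact sampler, the expression in braces is replaced by 1.*

The proof is given in Appendix A. For long subsamples the effect on this variance is small. The main benefit of exactness is that the estimator is unbiased for the mean of the given file, whatever the variable and however it is related to the lengths.

The most direct repair keeps the uniform offset and changes only the place where the pointer stops.

**Theorem 1.** *Assume (C1). Run Algorithm 1 with $w\equiv N/F$ and no caps, wrapping around at the end of the file. This sampler is exact, uses one addressing and no index, and satisfies*
$$E(R)/\mu=\kappa\sqrt{\pi N/8}\,\{1+o(1)\}.$$
*On every file, its expected reading is within one byte of the minimum over exact samplers that make one uniform addressing and read only forward.*

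The proof is given in Appendix B. Theorem 1 is a finite-file counterpart of the extra head results, and it is the baseline for what follows.

### 3.3. The Trade-off

**Theorem 2.** *Assume (C1) and (C2). Fix $\varepsilon_0\in(0,s^*-1)$, let $\varepsilon=\varepsilon_N\in[0,\varepsilon_0]$, and put $\Gamma=N\varepsilon^2/r$.*

*(a) If $\Gamma$ is bounded, then $T(1+\varepsilon,r)\asymp\sqrt{N/r}$.*

*(b) If $\Gamma\to\infty$, then*
$$T(1+\varepsilon,r)=\frac{\log\Gamma}{\theta(1+\varepsilon)}\{1+o(1)\}.$$
*If also $\varepsilon\to0$, this equals $\{1+o(1)\}\kappa^2(2\varepsilon)^{-1}\log\Gamma$.*

*(c) If $s\ge s^*$, then $T(s,0)\le1$.*

*The upper bounds are attained by samplers that read only forward and stop at the reported header.*

Parts (a) and (c) are proved in Appendix C, and part (b) in Appendices D and E.

With one addressing, memory and reading obey $rT^2\asymp N$. By comparison, a table of $r$ equally spaced line offsets leaves about $N/(2r)$ lines to be skipped. Restarts do not change the order of the cost until their rate exceeds $\sqrt{r/N}$. After that, memory enters only through a logarithm.

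The constant in (b) has a simple source. A random file contains many stretches of short lines that random offsets hit too rarely, and the missing probability must be carried into them by reading. The largest such shortfalls have the classical size $\theta^{-1}\log N$ (Iglehart, 1972). The difficulty is to show that no adaptive search can locate these stretches more cheaply, and that an index can list only a limited number of them.

### 3.4. Consequences for SAS

**Corollary 1.** *Assume (C1) and (C2), and consider subsamples of $n$ consecutive lines with an exactly uniform start.*

*(i) One addressing and $O(n)$ lines of expected total reading are achievable if and only if $\sqrt{N/r}=O(n)$.*

*(ii) For fixed $s\in(1,s^*)$, an average of $s$ addressings and $O(n)$ lines are achievable if and only if $\log(N/r)=O(n)$.*

*(iii) If $\log(N/r)=o(n)$, then $1+o(1)$ addressings and $\{1+o(1)\}n$ lines suffice.*

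Any procedure that reads a subsample visits its first header, so the lower bounds of Theorem 2 apply to its total reading. The upper bounds follow by reading $n$ more lines after the sampler stops. For (iii), let $\varepsilon\to0$ slowly enough in Theorem 2(b).

## 4. NUMERICAL EXAMPLES

The figures below are calculations from the formulas, not simulation results.

**Example 1.** Take three lines of lengths $1,1,4$. The original rule selects the headers $1,2,6$ with probabilities $1/6,1/6,4/6$. The rule of Theorem 1 sends offsets $\{0,3\}$ to header 1, offsets $\{1,2\}$ to header 2, and offsets $\{4,5\}$ to header 6.

**Example 2.** Let $N=10^{10}$, and let the length be 21 or 179 with equal probability. Then $\mu=100$, $\kappa=0.79$ and $\theta(1.1)\approx0.267$. Rejection sampling needs $s^*\approx4.76$ addressings. One addressing without an index costs about $49{,}500$ lines by Theorem 1. With $1.1$ addressings, the leading term in Theorem 2(b) is 53 lines for $r=64$ and 17 lines for $r=10^6$.

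## 5. CONCLUSION

The start of an SAS subsample can be made exactly uniform. Insisting on a single addressing costs order $\sqrt{N/r}$ lines, while a small restart rate reduces the cost to a logarithm whose constant we have determined.

Three questions remain. First, Theorem 2(a) gives the order but not the leading constant. Second, (C1) excludes unbounded line lengths. Third, the lower bounds assume that the drive holds only the data file, with independent lines. Padding, auxiliary files and orderings that depend on the lengths define different problems.

## APPENDIX

Extend the file to an infinite text by appending independent lines, and extend $S_i$, $I$ and $H$ accordingly. The letter $C$ denotes constants that may depend on the line distribution and on $\varepsilon_0$. We use three facts.

**(F1)** For all $y\ge0$ and $L\ge1$,
$$E\max_{0\le t\le L}|H(y+t)-H(y)-t/\mu|\le C\sqrt L.$$
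Indeed, the text regenerates within $\ell_{\max}$ bytes of $y$. For a fresh text, the maximum is at most $C+\max_{i\le L}|i-S_i/\mu|$, and Doob's inequality applies.

**(F2)** The ratio $\theta(1+\varepsilon)/\varepsilon$ extends to a continuous positive function on $[0,\varepsilon_0]$, with value $2/\kappa^2$ at 0. To see this, consider $t^{-1}\log E\exp[t\{1-(1+\varepsilon)\ell/\mu\}]$. This function is analytic, equals $-\varepsilon$ at $t=0$, and has a positive $t$-derivative, which is $\kappa^2/2$ at $t=\varepsilon=0$. The claim follows from the implicit function theorem.

**(F3)** Call $(F,\alpha)$ the *advice*. Suppose that for each possible value $\omega$ of the advice, $M_\omega\ge0$ is a random variable with $E(M_\omega)\le1$. Then, under (C2) and for large $N$,
$$E\log M_{(F,\alpha)}\le3r.$$
Indeed, there are at most $N\ell_{\max}$ values of $F$, and $\sum_\alpha4^{-|\alpha|}\le2$. Hence $E\{4^{-|\alpha|}M_{(F,\alpha)}\}\le2N\ell_{\max}$. Jensen's inequality gives the bound $r\log4+\log(2N\ell_{\max})\le 3r$.

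### Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We claim that a trial is at $y$, about to read, with credit in $dq$, with probability $dq/W$ for $0<q\le V(y)$ and zero otherwise. This holds at $y=0$. If it holds at $y-1$, then the credits surviving Step 2 and the cap fill the interval $(0,V(y)-w(y)]$ with density $1/W$. Step 3 shifts them to $(w(y),V(y)]$. Trials starting at $y$ fill $(0,w(y)]$ with the same density, which proves the claim.

A trial therefore reports header $y$ with probability $\min\{1,V(y-1)\}/W=1/W$. It reads $\sum_yV(y)/W$ bytes on average. The number of trials is geometric with mean $W/N$, and Wald's identity completes the proof.

*Proof of Lemma 2.* Each subsample mean has variance $\sigma^2/n$. Given the lengths, line $j$ has expected weight $\pi_j=(\ell_{j-n}+\dots+\ell_{j-1})/(nF)$ in a subsample mean, with cyclic indices. Two subsample means thus have covariance $\sigma^2E\sum_j\pi_j^2$. Given the multiset of lengths, $F\pi_j$ is the mean of a simple random sample of size $n$. Hence
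$$E\sum_j\pi_j^2=\frac1N\Big\{1+\frac{N-n}{n(N-1)}E(\hat\kappa^2)\Big\}.$$
For an exact sampler, condition on the file instead. Every line then has expected weight $1/N$, so the covariance is the variance $\sigma^2/N$ of the file mean.

### Appendix B. Proof of Theorem 1

Let $\beta(y)=Ny/F-H(y)$, regarded as a function on the cycle. Its minimum is attained at a header $y_0$. Cut the cycle there. Recursion (2.1) gives $V(y)=\beta(y)-\min\beta+N/F$, so that
$$V(y-1)-I(y)=\beta(y)-\min\beta\ge0.$$
The right side vanishes on returning to $y_0$, so no trial crosses the cut. By Lemma 1, the rule is exact, $A=1$, and
$$E(R\mid\mathrm{file})=1+N^{-1}\sum_y\{\beta(y)-\min\beta\}.$$

Now take any exact forward sampler with one uniform addressing. Let $f(y)/N$ be its expected number of moves from $y$ to $y+1$ before it first visits the reported header. Counting arrivals and departures at $y$ gives $f(y)-f(y-1)=N/F-I(y)$. Thus $f-\beta$ is constant. Since $f\ge0$, we have $f\ge\beta-\min\beta$, which proves the optimality claim.

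Finally, $\beta(S_i)=(N/F)(S_i-iF/N)$. By Donsker's theorem, $\beta(\lfloor Ft\rfloor)/(\kappa\sqrt N)$ converges weakly to a Brownian bridge $\mathbb B(t)$. Doob's inequality gives $E\max\beta^2=O(N)$, so expectations converge as well. The result follows from
$$E\Big(\int_0^1\mathbb B-\min\mathbb B\Big)=\int_0^\infty e^{-2x^2}dx=\sqrt{\pi/8}.$$

### Appendix C. Proof of Theorem 2(a) and (c)

**Step 1. Upper bound in (a).** It suffices to take $\varepsilon=0$. Divide the positions $1,\dots,F$ into consecutive cells of length $L$. Let $\chi(y)=H(y)-y/\mu$, and define
$$K_j=\Big\lceil L^{-1/2}\max_{y\in\text{cell }j}\chi(y)\Big\rceil,\qquad K_0=0.$$
The index stores the differences $K_j-K_{j-1}$ in signed unary code. Let $O_j$ be the oscillation of $\chi$ over cells $j-1$ and $j$, where cell 0 is $\{0\}$. Then $|K_j-K_{j-1}|\le1+O_j/\sqrt L$. By (F1), $E|\alpha|\le C(N/L+1)$. This is at most $r$ for $L=\lceil C'N/r\rceil$ with $C'$ large.

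For $y$ in cell $j$, put $\tilde G(y)=y/\mu+K_j\sqrt L$. Set $G(0)=0$ and
$$G(y)=\min\Big\{N,\ \min_{y\le y'\le F}\tilde G(y')\Big\},\qquad 1\le y\le F.$$
Then $G$ is nondecreasing, $H\le G\le\tilde G$, and $G(F)=N$. Use the weights $w(y)=G(y+1)-G(y)$ with no caps before $F$. By induction, $V(y)=G(y+1)-H(y)$. Lemma 1 shows that the rule is exact, with $A=1$ because $W=N$. For $y$ in cell $j$, we have $V(y-1)\le1+\sqrt L+O_j$. Hence $E(R)\le C\sqrt L$ by (F1).

**Step 2. Lower bound in (a).** Let $m=\lfloor\eta N/r\rfloor$ for a small constant $\eta$. Form $k=\lfloor N/m\rfloor\ge N/(2m)$ consecutive groups of $m$ lines. If group $j$ occupies the positions $[u,u+L_j]$, define
$$\phi_j(y)=\frac{L_j}{2\pi}\sin\frac{2\pi(y-u)}{L_j}$$
on that interval and $\phi_j=0$ elsewhere. Put $\Phi_j=\sum_{i\le N}\phi_j(S_i)$.

Let $Y_0$ be the first address and $Y$ the reported header, and put $z_j=NE\{\phi_j(Y_0)\mid\mathrm{file}\}$. Exactness gives $\Phi_j=NE\{\phi_j(Y)\mid\mathrm{file}\}$. The sum $\sum_j|\phi_j(Y)-\phi_j(Y_0)|$ is at most $R$ when $A=1$, and it is always at most $m\ell_{\max}$. Since $P(A>1)\le\varepsilon$,
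$$E\sum_j|\Phi_j-z_j|\le N\{E(R)+\varepsilon m\ell_{\max}\}.\tag{A.1}$$

We next find the size of $\Phi_1$. Write $\beta_i=S_i-iS_m/m$, and note that $\sum_{i\le m}\sin(2\pi i/m)=0$. It follows that $|\Phi_1|\le\sum_{i\le m}|\beta_i|$, so $E(\Phi_1^2)\le Cm^3$. A Taylor expansion also gives
$$\Phi_1=\sum_{i\le m}\beta_i\cos(2\pi i/m)+O\Big(\sum_{i\le m}\beta_i^2/m\Big).$$
The remainder has expectation $O(m)$. Hence $\Phi_1/m^{3/2}$ converges weakly to the nondegenerate normal variable $\kappa\mu\int_0^1\mathbb B(t)\cos(2\pi t)\,dt$. Thus $E|\Phi_1|\ge c_1m^{3/2}$ for some $c_1>0$ and all large $m$.

Condition on the lines outside the groups, and on each group up to reversal of the order of its lines. This fixes $F$ and the functions $\phi_j$. Reversing group $j$ changes the sign of $\Phi_j$. The $\Phi_j$ are therefore conditionally independent and symmetric, with known absolute values.

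Let $\xi_j\in\{-1,1\}$ be the sign of $z_j$. The law of $Y_0$ depends only on the advice. For a fixed advice value $\omega=(f,\alpha')$, compute the $\xi_j$ from $\omega$. Then, for $t>0$,
$$M_\omega=1\{F=f\}\exp\Big(t\sum_j\xi_j\Phi_j-\frac{t^2}2\sum_j\Phi_j^2\Big)$$
has mean at most 1. Applying (F3) and optimizing over $t$ gives
$$E\sum_j\xi_j\Phi_j\le\{6rkE(\Phi_1^2)\}^{1/2}\le C\sqrt\eta\,km^{3/2}.$$
Since $2|\Phi_j-z_j|\ge|\Phi_j|-\xi_j\Phi_j$, the left side of (A.1) is at least $c_1km^{3/2}/4$ when $\eta$ is small. Using $\varepsilon\sqrt m\le\sqrt{\eta\Gamma}$, we obtain
$$E(R)\ge\sqrt m\,\big(c_1/8-\ell_{\max}\sqrt{\eta\Gamma}\big).$$
As $\Gamma$ is bounded, a small enough $\eta$ proves (a).

**Step 3. Proof of (c).** Address a uniform position and read at most $\ell_{\min}$ bytes. Report the header if a line break is met, and restart otherwise. Each header is reached from exactly $\ell_{\min}$ positions. Hence the sampler is exact, $E(A)=E(F)/(N\ell_{\min})=s^*$, and $E(R)\le\ell_{\min}s^*=\mu$.

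### Appendix D. The Upper Bound in Theorem 2(b)

**Step 1. Construction.** Fix a small $\delta>0$, and put
$$w_0=\frac{1+(1-\delta)\varepsilon}{\mu},\qquad \theta_1=\theta(w_0\mu),\qquad \theta_2=(1-\delta)\theta_1,$$
$$h=\frac{(1+\delta)\log\Gamma}{\theta_2},\qquad L=\lceil\varepsilon^{-2}\rceil.$$
By (F2), $\theta_2\asymp\varepsilon\asymp L^{-1/2}$. Let $y_j=(j-1)L$, and call $(y_j,y_{j+1}]$ cell $j$.

Use the cap $h$ at the positions $y_j\in(0,F)$, and no other caps before $F$. Give each position weight $w_0$. Add weight $h$ at position 0, and add $K_j\sqrt L$ at each $y_j<F$. The $K_j$ are chosen in turn, as the smallest nonnegative integers for which $V(y-1)\ge1$ at every header $y$ in cell $j$. By Lemma 1, the sampler is exact for every file.

**Step 2. The number of corrections.** Let $K=\sum_jK_j$ and
$$\Xi_i=\max_{0\le l\le i}\sum_{t=l+1}^i(1-w_0\ell_t).$$
Let $y'\le y_j$ be the last position at which the minimum in (2.1) equals the cap $h$, or $y'=0$ if there is none. For a header $y=S_i$ in cell $j$, recursion (2.1) gives
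$$V(y-1)-1\ge h+K_j\sqrt L+w_0(y-y')-\{H(y)-H(y')\}\ge h+K_j\sqrt L-1-\Xi_i.$$
Consequently,
$$K_j\le\Big\lceil L^{-1/2}\Big(1+\max_{i:\,S_i\in\text{cell }j}\Xi_i-h\Big)_+\Big\rceil,\tag{A.2}$$
and $K_j=0$ if the cell contains no header.

By (3.1) and the maximal inequality for nonnegative martingales, $P(\Xi_i>x)\le e^{-\theta_1x}$. Hence $E\exp(\theta_2\Xi_i)\le1/\delta$. Since $\Xi_{i+1}\ge\Xi_i+1-w_0\ell_{i+1}$ and $E(1-w_0\ell)\ge-\varepsilon$, the sequence $\exp\{\theta_2(\Xi_i+\varepsilon i)\}$ is a submartingale. For any block of $L$ consecutive indices, Doob's inequality gives
$$P\Big(\max_{i\in\text{block}}\Xi_i>x\Big)\le\delta^{-1}e^{\theta_2\varepsilon L}e^{-\theta_2x}\le C_\delta e^{-\theta_2x}.$$

Split the lines into $O(N\varepsilon^2)=O(r\Gamma)$ such blocks. The headers of one block meet at most $\ell_{\max}+1$ cells. Summing the tail bound in (A.2), and using $\theta_2\sqrt L\asymp1$, we get
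$$E(K)\le C_\delta\,r\Gamma e^{-\theta_2h}=C_\delta\,r\Gamma^{-\delta}.$$

**Step 3. The three costs.** There are at most $J=Cr\Gamma$ cells. List their numbers in increasing order, repeating cell $j$ exactly $K_j$ times. Encode each successive difference $d\ge0$ in at most $1+2\log_2(1+d)$ bits with the Elias gamma code. By concavity,
$$|\alpha|\le K\{1+2\log_2(1+J/K)\}.$$
This bound is concave and increasing in $K$, so $E|\alpha|=O(r\Gamma^{-\delta}\log\Gamma)=o(r)$.

Next, by Lemma 1,
$$E(A)=w_0\mu+\{h+\sqrt L\,E(K)\}/N=1+(1-\delta)\varepsilon+o(\varepsilon)\le1+\varepsilon.$$

Finally, for $y_j\le y<\min(y_{j+1},F)$,
$$V(y)\le h+K_j\sqrt L+w_0+\varepsilon L/\mu+\big|H(y)-H(y_j)-(y-y_j)/\mu\big|.$$
Lemma 1 and (F1) give
$$E(R)\le\mu h+L^{3/2}E(K)/N+O(\sqrt L)=\mu h\{1+o(1)\}.$$
Letting $\delta\to0$ and using (F2) proves the upper bound.

### Appendix E. The Lower Bound in Theorem 2(b)

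Fix an exact sampler within the budgets, and fix $\delta\in(0,1/10)$. Write $s=1+\varepsilon$, $\theta=\theta(s)$ and $\Lambda=\log\Gamma$. The $O(\cdot)$ and $o(\cdot)$ terms may depend on $\delta$, but not on the sampler. The constants in $\asymp$ do not depend on $\delta$.

**Step 1. Dense stretches.** Let $\xi_i=1-s\ell_i/\mu$ and $\varphi(t)=E\exp(t\xi_1)$. We have $\varphi(0)=\varphi(\theta)=1$ and $\varphi''\asymp1$ on $[0,\theta]$. Therefore $\varphi'(\theta)\asymp\theta\asymp\varepsilon$. Put
$$h=(1-2\delta)\Lambda/\theta,\qquad m=\lceil h/\varphi'(\theta)\rceil,\qquad b=\big\lfloor\mu\{m-(1-\delta)h\}/s\big\rfloor.$$
Tilt the law of each $\xi_i$ by $e^{\theta\xi_i}$. Under the tilted law, $\sum_{i\le m}\xi_i$ has mean $h+O(1)$ and variance $O(m)=o(h^2)$. It thus lies within $\delta h$ of $h$ with probability at least $1/2$. Undoing the tilt gives
$$P(S_m\le b)\ge\tfrac12e^{-(1+\delta)\theta h}\ge\tfrac12\Gamma^{-(1-\delta)}.\tag{A.3}$$
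In particular, $m\ell_{\min}\le b\le m\mu$.

For an integer $g$ to be chosen, let $D=b+2g+1$. Define the *zone* $Z_x=\{x,\dots,x+D-1\}$ and the event
$$\mathcal D_x=\{H(x+g+b)-H(x+g)\ge m\}.$$
Let $\mathcal F_x$ be generated by all bytes of the infinite text other than $x+1,\dots,x+D-1$. We claim that, for some $g$ depending only on $\delta$ and the line distribution, there is a number $\lambda\ge P(S_m\le b)/\mu$ such that
$$|P(\mathcal D_x\mid\mathcal F_x)-\lambda|\le\delta\lambda\qquad\text{for all }x\ge1.\tag{A.4}$$

Let $p(t)$ be the probability that a fresh text has a header at $t$. By the renewal theorem, $p(t)\to1/\mu$. Condition on the first header $u$ and the last header $v$ in $Z_x$, and on the text outside $(u,v]$. This refines $\mathcal F_x$, and the text in between is a fresh text conditioned to have a header at $v-u$.

Now decompose $\mathcal D_x$ according to the last header $x+g-i$ at or before $x+g$, and the first header $x+g+b+j$ at or after $x+g+b$. Let $\pi_{ij}$ be the probability that a text started at $x+g-i$ produces these two headers and $\mathcal D_x$. It does not depend on $x$ or $g$. The conditional probability of $\mathcal D_x$ equals
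$$\sum_{0\le i,j<\ell_{\max}}\pi_{ij}\,\frac{p(x+g-i-u)\,p(v-x-g-b-j)}{p(v-u)}.$$
Every argument of $p$ is at least $g-2\ell_{\max}$. Hence (A.4) holds for large $g$, with $\lambda=\sum_{i,j}\pi_{ij}/\mu$. The terms with $i=0$ satisfy $\sum_j\pi_{0j}=P(S_m\le b)$, which proves the claim.

Put $\Delta=m-D/\mu$. The definitions and (A.3) give $D\asymp\Lambda/\varepsilon^2$, $\Delta\asymp\Lambda/\varepsilon$, and
$$\Delta-\varepsilon D/\mu=(1-\delta)h+O(1),\qquad \sqrt D=o(\Delta),\qquad \frac{Dr}{N\lambda}=O(\Lambda\Gamma^{-\delta})\to0.\tag{A.5}$$
Also, $D=o(N)$ and $\Delta=o(N)$.

**Step 2. Entries into zones.** For $1\le x\le F$, take $Z_x$ modulo $F$. Let $\nu$ be the law of the first address, which depends only on the advice. Define
$$c_x=N\,P(\text{the run starts outside }Z_x\text{ and later visits }Z_x\mid\mathrm{file}),\qquad d_x=H(Z_x)-N\nu(Z_x).$$
Exactness implies $c_x\ge d_x$. Each position belongs to $D$ zones, so $\sum_xd_x=0$. A read enters one zone, and an addressing enters at most $D$ zones. Therefore
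$$E\sum_xc_x\le N\{E(R)+\varepsilon D\}.\tag{A.6}$$

Call $x$ *interior* if $x\le F-D$, and a *boundary* index otherwise. For interior $x$, put
$$a_x=\{m-N\nu(Z_x)\}_+,\qquad \zeta_x=H(Z_x)-D/\mu.$$
By (F1), applied to all $x\le N\ell_{\max}$ in the infinite text,
$$E\sum_{\rm interior}|\zeta_x|=O(N\sqrt D)=o(N\Delta).$$
We have the identity $m-N\nu(Z_x)=d_x+\Delta-\zeta_x$. Summing it and using $\sum_xd_x=0$ gives
$$E\Big(\sum_{\rm interior}a_x+\sum_{\rm boundary}c_x\Big)\ge N\mu\Delta-o(N\Delta).\tag{A.7}$$

Call an interior $x$ *light* if $a_x\le\Delta/\delta$. For every other interior $x$, the same identity yields
$$c_x\ge d_x\ge(1-\delta)a_x-|\zeta_x|.\tag{A.8}$$
It remains to compare $c_x$ with $a_x$ over the light indices. Split them into $D$ classes according to $x$ modulo $D$. Within a class the zones are disjoint, and $\mathcal D_{x'}\in\mathcal F_x$ for $x'\ne x$. For a fixed advice value, the classes and the numbers $a_x$ are deterministic.

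**Step 3. The index cannot avoid the dense stretches.** Fix an advice value and a class $\mathcal C$, and let $t=\delta^2/\Delta$. For $x\in\mathcal C$ we have $ta_x\le\delta$, so (A.4) gives
$$E\{\exp(-ta_x1_{\mathcal D_x})\mid\mathcal F_x\}\le\exp\{-(1-\delta)^2\lambda ta_x\}.$$
It follows that $\exp\big[t\sum_{\mathcal C}a_x\{(1-\delta)^2\lambda-1_{\mathcal D_x}\}\big]$ has mean at most 1. Applying (F3) to each residue class and summing, we obtain
$$E\sum_{\rm light}a_x1_{\mathcal D_x}\ge(1-\delta)^2\lambda\,E\sum_{\rm light}a_x-O(Dr\Delta).\tag{A.9}$$

**Step 4. The sampler cannot find them cheaply.** We repeat the sampler many times with the same advice, in the spirit of multi-instance arguments for algorithms with advice (e.g., Chung et al., 2020).

Fix a residue class $\mathcal C$, and mark each of its zones independently with probability $\delta$. Independently of the marks, make $k=\lfloor\delta^2N/\Delta\rfloor$ independent runs, one after another. Discard, before it reads anything, every run whose first address lies in a marked zone. Let $U$ be the number of marked zones visited by the remaining runs. Let $U'$ be the number of these zones for which $\mathcal D_x$ holds.

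First perform this experiment with a fixed advice value $(f,\alpha')$ on the first $f$ bytes of the infinite text, stopping a run if its next move is undefined. Condition on the marks and the random numbers. Let $x_1,x_2,\dots$ index the marked zones in order of first visit.

None of the bytes $x+1,\dots,x+D-1$ is read before the pointer visits $Z_x$. Hence the event $\{x_1=v_1,\dots,x_j=v_j\}$ belongs to $\mathcal F_{v_j}$, and so do $\mathcal D_{v_1},\dots,\mathcal D_{v_{j-1}}$. By (A.4), each newly visited zone satisfies $\mathcal D_x$ with conditional probability at most $(1+\delta)\lambda$. Iterating this bound shows that
$$(1+\delta)^{U'}\exp\{-\delta(1+\delta)\lambda U\}$$
has mean at most 1. For the true advice, (F3) now gives
$$\log(1+\delta)\,E(U')\le\delta(1+\delta)\lambda E(U)+3r.\tag{A.10}$$

A retained run starts outside every marked zone. Therefore
$$E(U)\le\frac{\delta k}{N}\,E\sum_{\mathcal C}c_x.$$

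To bound $U'$ from below, condition on the file and take $x\in\mathcal C$ for which $\mathcal D_x$ holds. Then $H(Z_x)\ge m$, so $c_x\ge a_x$. Since $ka_x/N\le\delta$, some run starts outside $Z_x$ and visits it with probability at least
$$1-\exp(-ka_x/N)\ge(1-\delta)ka_x/N.$$
The first such run starts in at most one other zone of $\mathcal C$. With probability at least $\delta(1-\delta)$, the zone $Z_x$ is marked and that other zone is not. Thus
$$E(U')\ge\frac{\delta(1-\delta)^2k}{N}\,E\sum_{\mathcal C}a_x1_{\mathcal D_x}.$$

Substitute these two bounds into (A.10), use $\log(1+\delta)\ge\delta(1-\delta)$, and sum over the classes. This yields
$$(1-\delta)^3E\sum_{\rm light}a_x1_{\mathcal D_x}\le(1+\delta)\lambda\,E\sum_{\rm light}c_x+O(Dr\Delta).\tag{A.11}$$

**Step 5. Conclusion.** By (A.5), $Dr\Delta/\lambda=o(N\Delta)$. Hence (A.9) and (A.11) imply
$$E\sum_{\rm light}c_x\ge(1-\delta)^6E\sum_{\rm light}a_x-o(N\Delta).$$
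Together with (A.7) and (A.8), this gives
$$E\sum_xc_x\ge(1-\delta)^6N\mu\Delta-o(N\Delta).$$
By (A.6) and (A.5), for large $N$,
$$E(R)/\mu\ge\Delta-\varepsilon D/\mu-\{6\delta+o(1)\}\Delta\ge(1-C\delta)\Lambda/\theta,$$
where $C$ does not depend on $\delta$. Letting $\delta\to0$ proves the lower bound. The formula for $\varepsilon\to0$ follows from (F2). ∎
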